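# Scale-variant topological information determines almost every weighted network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Vo and Hasegawa describe a network by the persistence diagrams of its diffusion point clouds at several timescales. We prove that this description generically loses nothing. For every connected graph, and all edge weights outside an algebraic hypersurface, the zero-dimensional diagrams at finitely many timescales determine the network among all weighted networks, up to relabeling and a common factor in the weights. The recovery is Lipschitz stable at each such network. We also determine the order of the number of timescales needed for regular and preferential-attachment graphs. If every subgraph has a node of degree at most $k$, then $2k+1$ generic short timescales identify the network among those with no more edges, whatever its size.

## I. Introduction

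A descriptor of network structure should change little under noise, and it should separate different networks. Tran, Vo and Hasegawa [1] proposed a descriptor built on diffusion geometry [2]. Each node is represented by the distribution at time $\tau$ of a random walker started there, and the persistence diagrams of these point clouds are collected over a set of timescales. They stated an upper bound on the distance between two descriptors and showed experimentally that the descriptors classify networks well.

An upper bound cannot establish separation, since a constant descriptor also satisfies one. Two questions therefore remain. Do the scale-variant features characterize the network? If so, how many timescales are needed?

There are reasons to expect a negative answer. A zero-dimensional diagram of $N$ points is an unordered list of $N-1$ distances. It does not say which nodes realize them or how these pairs fit together. In a dense network, most edges do not appear in the list.

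We show that the answer is nevertheless positive for every connected graph, provided its weights are generic. The graph may be sparse, bipartite or a tree, and its transition matrix may have a large kernel. No assumption is made on the competing network. We then show that the number of timescales needed, against competitors with no more edges, is controlled by the density of the graph and not by its size.

The proof uses a particular feature of the construction in [1]. Distances are measured in the ordinary Euclidean norm, for which the diffusion modes are not orthogonal. The resulting cross terms reveal the differences of a left eigenvector across the unlabeled pairs. These differences can be assembled into a unit vector in only one way, and this restores the missing labels.

## II. Method

### A. Scale-variant features and distance curves

A network $\mathcal G$ has $N\ge3$ nodes and a symmetric nonnegative weight matrix $W$ with zero diagonal. Put $d=W\mathbf 1$ and $D=\operatorname{diag}(d)$. The random walk Laplacian is $L_{\mathcal G}=I-P$, where $P=D^{-1}W$. As in [1], an isolated node has $P_{ii}=1$.

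Two networks are *equivalent* if their Laplacians agree after relabeling. For connected networks, this means that they are isomorphic up to a common factor in the weights.

Let $u_i$ be the $i$th unit row vector. The point cloud at timescale $\tau>0$ consists of the $N$ distinct points $u_i\mathrm e^{-\tau L_{\mathcal G}}$. Its zero-dimensional Vietoris–Rips diagram has $N-1$ finite points $(0,\delta)$, where $\delta$ runs over the edge lengths of a Euclidean minimum spanning tree. We discard the infinite point.

For a finite set $\mathcal T$ of timescales, let $\mathrm{Dg}_{\mathcal T}(\mathcal G)$ be the multiset of triples $(0,\delta,\tau)$ with $\tau\in\mathcal T$. This is the diagram $D^{(3)}_{(0)}(\mathcal G)$ of [1]. The bottleneck distance $d_{\mathrm B,\xi}$ uses the maximum norm, with the time coordinate multiplied by $\xi>0$. A point may also be matched to the diagonal at cost $\delta/2$.

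For a pair of nodes $e=(i,j)$, define $x_e=u_i-u_j$ and the *distance curve*
$$F_e(t)=\|x_e\mathrm e^{tP}\|^2 .$$
The two points are at distance $\mathrm e^{-\tau}F_e(\tau)^{1/2}$.

The space $\mathcal X$ of row vectors with sum zero is invariant under $P$. For any spanning tree $T$ of the complete graph, the vectors $x_e$ with $e\in T$ form a basis of the lattice $\mathcal X\cap\mathbb Z^N$.

### B. Admissible timescales

From now on, $\mathcal G$ consists of a connected graph $\Gamma$ with edge set $E$ and weights $w\in\mathbb R_{>0}^E$. *Twin leaves* are two nodes of degree one with the same neighbor.

If $\Gamma$ is not bipartite, a pair of nodes is *admissible* unless it is a pair of twin leaves. If $\Gamma$ is bipartite, a pair is admissible when its nodes lie on opposite sides. A spanning tree of the complete graph is admissible if all its pairs are. A timescale is admissible if every minimum spanning tree at that timescale is.

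If $\Gamma$ has an odd cycle and no twin leaves, every timescale is admissible. For arbitrary $\Gamma$, every timescale
$$\tau\le\tfrac1{16}\min_{ij\in E}(P_{ij}+P_{ji}) \tag{1}$$
is admissible. Indeed, $|F_e''(t)|\le16\mathrm e^{2t}$ for $t\ge0$, so
$$|F_{(i,j)}(t)-2+2(P_{ij}+P_{ji})t|\le8\mathrm e^{2t}t^2 .$$
Under (1), every edge of $\Gamma$ is therefore shorter than every non-edge, and all minimum spanning trees lie in $\Gamma$.

### C. Diffusion modes of a generic network

Let $\Sigma$ be the spectrum of $P$ on $\mathcal X$, and put $\Lambda=\Sigma\setminus\{0\}$. Write $x=\sum_{\mu\in\Sigma}x^\mu$ for the decomposition into left eigenvectors. Then
$$F_e(t)=\sum_{\mu,\nu\in\Sigma}\langle x_e^\mu,x_e^\nu\rangle\,\mathrm e^{(\mu+\nu)t}. \tag{2}$$

For a simple eigenvalue $\mu$, let $\psi_\mu$ be a unit left eigenvector and $\phi_\mu=D^{-1}\psi_\mu^{\top}$ the corresponding right eigenvector. Thus $x^\mu=c_\mu(x)\psi_\mu$, where $c_\mu(x)=x\phi_\mu/(\psi_\mu\phi_\mu)$.

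If $\Gamma$ is bipartite, let $\sigma\in\{\pm1\}^N$ indicate the sides. Multiplying entrywise by $\sigma$ exchanges the eigenspaces of $\mu$ and $-\mu$. In particular, $\psi_{-1}$ is proportional to $(\sigma_id_i)_i$.

We call $w$ *generic* if its entries are algebraically independent over $\mathbb Q$. We call $\mu\in\Lambda$ *isolated* if $\Gamma$ is not bipartite, or if $\Gamma$ is bipartite and $\mu=-1$.

**Proposition 1.** For generic $w$, the nonzero eigenvalues of $P$ are simple and their eigenvectors have no zero entry. Moreover:

(a) If $\Gamma$ is not bipartite, $\Lambda$ is linearly independent over $\mathbb Q$. If $\Gamma$ is bipartite, the positive eigenvalues of $P$, including $1$, are linearly independent over $\mathbb Q$.

(b) $c_\mu(x_e)\ne0$ for every $\mu\in\Lambda$ and every admissible pair $e$.

(c) If $\mu$ is isolated, no nonzero rational quadratic form on $\mathcal X$ vanishes at $\psi_\mu$.

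(d) If $\Gamma$ is bipartite, $\langle\psi_{-1},\psi_\mu\rangle\ne0$ for all $\mu\in\Lambda$.

(e) Let $\mathcal X_0=\{x:xP=0\}$, and let $Z$ be the union of the supports of its vectors. No edge has both ends in $Z$.

(f) Let $h$ be a row vector with at most $k$ nonzero entries. If $h\phi_\mu=0$ for $k$ distinct nonzero eigenvalues $\mu$ of $P$, then $h\in\mathcal X_0$. For bipartite $\Gamma$, we require here that these eigenvalues are positive and that $h$ is supported on one side.

The proof, in Appendix A, computes the Galois group of the generic characteristic polynomial of every connected graph.

## III. Results

### A. Recovery of the network

**Theorem 1.** For every connected graph $\Gamma$ on $N\ge3$ nodes, there is a nonzero polynomial $p_\Gamma$ with the following property. Let $\mathcal G=(\Gamma,w)$ satisfy $p_\Gamma(w)\ne0$, and let $\mathcal T$ contain at least $N^6$ admissible timescales. Then every network $\mathcal H$ with $\mathrm{Dg}_{\mathcal T}(\mathcal H)=\mathrm{Dg}_{\mathcal T}(\mathcal G)$ is equivalent to $\mathcal G$.

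Furthermore, there is $c=c(\mathcal G,\mathcal T,\xi)>0$ such that every network $\mathcal H$ on $N$ nodes satisfies
$$d_{\mathrm B,\xi}\big(\mathrm{Dg}_{\mathcal T}(\mathcal G),\mathrm{Dg}_{\mathcal T}(\mathcal H)\big)\ \ge\ c\,\min_{\Pi}\|L_{\mathcal G}-\Pi L_{\mathcal H}\Pi^{\top}\|_2 , \tag{3}$$
where $\Pi$ ranges over permutation matrices.

The proof is in Appendices B and C. Equation (3) runs in the opposite direction to the stability inequality of [1]. The competitor $\mathcal H$ may have any edges and any weights.

The timescales need not be generic. If $\Gamma$ has an odd cycle and no twin leaves, a sufficiently long grid $\{1,2,\dots,K\}$, of the kind used in [1], is allowed.

### B. Number of timescales

A graph is *$k$-degenerate* if every nonempty subgraph has a node of degree at most $k$.

**Theorem 2.** Let $\Gamma$ be a connected graph on $N\ge3$ nodes.

(i) Suppose that $\Gamma$ is $k$-degenerate. For Lebesgue-almost every $(w,\tau_1,\dots,\tau_{2k+1})$ with all $\tau_j$ admissible, the diagrams at these timescales determine $(\Gamma,w)$, up to equivalence, among all networks with at most $|E|$ edges.

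(ii) If $|\mathcal T|<(|E|-1)/(N-1)$, then for almost every $w$ there are infinitely many inequivalent weightings of $\Gamma$ with the same diagram $\mathrm{Dg}_{\mathcal T}$.

The proof is in Appendix D. In part (i), the edges of the competitor are not prescribed. Three cases illustrate the bounds.

- Eleven timescales suffice for planar graphs of any size.
- For $k$-regular graphs, the required number lies between $k/2$ and $2k+1$.
- For a Barabási–Albert graph in which each new node brings $m_0$ edges, it lies between $m_0-o(1)$ and $2m_0+1$ as $N\to\infty$.

### C. Necessity of the hypotheses

Some weights must be excluded. For an unweighted strongly regular graph, $\mathrm e^{2tP}$ is a combination of the identity, adjacency and all-ones matrices, with coefficients fixed by the parameters. There is thus one distance for edges and one for non-edges. The Shrikhande graph and the $4\times4$ rook's graph have the same parameters, and both they and their complements are connected. Their zero-dimensional diagrams agree at every timescale.

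Admissibility also cannot be dropped. Take a generic nonbipartite network with a positive eigenvalue in $\Lambda$ and at least five leaves attached to one node. Twin leaves have $F_e\equiv2$. All other curves tend to infinity by Proposition 1(b). For large $\tau$, twins therefore merge first.

Let $w_a$ be the weights of these leaves. Distances between the other nodes depend on them only through $\sum w_a$ and $\sum w_a^2$. Given these sums, the squared distance from leaf $a$ to a fixed node outside the group is affine in $w_a$. The diagram therefore sees only the two sums and the largest and smallest $w_a$. Long diffusion times can thus lose information that short ones retain.

## IV. Concluding remarks and discussion

The zero-dimensional scale-variant features are a complete and stably invertible descriptor of generic connected weighted networks. Varying the timescale is essential: by Theorem 2(ii), a single zero-dimensional diagram cannot suffice once $|E|>N$.

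Earlier inverse theorems for persistence on graphs use other data. Oudot and Solomon [3] prove generic injectivity for metric graphs from the barcodes of the distance functions to all base points. Belton et al. [4] reconstruct embedded graphs from augmented directional diagrams. Beers et al. [5] relate the fibers of point-cloud persistence to the unlabeled rigidity theory of Gortler, Theran and Thurston [6].

Closest in spirit is the work of Pineda Montoya et al. [7]. They recover an unknown signal diffusing on a known generic network from its lower-star diagrams, with finite sampling and Lipschitz inverses. Here the network itself is unknown, including its edge set and its decay rates. Blåsten et al. [8] recover networks satisfying a structural condition from random walks observed at labeled nodes. For uniformly random unweighted graphs, identification by spectral data is proved in [9, 10]. Those results do not address a prescribed sparse graph.

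Several ideas in the proofs have precedents. Generic simplicity of Laplacian spectra on a fixed graph is studied in [11]. The convex hull argument in Appendix B adapts Reznick's observation on Newton polytopes of sums of squares [12]. Zero counting and analytic determinants are used for sampling in [7]. Removing remaining solutions by one further generic measurement is a familiar device in identifiability theory; compare Sontag [13].

The results have limits. We do not estimate the constant in (3) or give an efficient reconstruction algorithm. Theorem 2(i) restricts the number of competing edges and requires generic timescales. For bipartite graphs, recovery from inadmissible timescales is left open.

## Appendix A: Proof of the properties of generic modes

### 1. The Galois group

Let $A$ be the symmetric matrix with an indeterminate $a_e$ on each edge of $\Gamma$ and zeros elsewhere. Write $\det(z-A)=z^{N-r}q(z)$ with $q(0)\ne0$, so that $r$ is the rank of $A$.

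Diagonal sign matrices act on $\mathbb Q(a)$ by $A\mapsto JAJ$. Let $\mathbb K$ be the fixed field, and let $\mathfrak G$ be the Galois group of $q$ over $\mathbb K$.

**Lemma 1.** If $\Gamma$ is not bipartite, $\mathfrak G$ is the full symmetric group on the $r$ roots. If $\Gamma$ is bipartite, the roots form pairs $\pm\lambda$, and $\mathfrak G$ consists of all signed permutations of these pairs.

*Proof. Transitivity.* Suppose that $q=q_1q_2$ with monic factors over $\mathbb K$. Their coefficients are sign-invariant polynomials in $a$. Each factor therefore has even total degree in the variables at any node $v$, whereas $q$ has degree two in them. So exactly one factor involves the variables at $v$.

Every $a_e$ occurs in $q$, because the coefficient of $z^{r-2}$ is $-\sum a_e^2$. Adjacent nodes therefore select the same factor. By connectedness, the other factor does not involve $a$. Setting $a=0$ shows that it is a power of $z$, and $q(0)\ne0$ forces it to be $1$. Thus $q$ is irreducible and has distinct roots.

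*A transposition.* Give the $a_e$ algebraically independent real values, and multiply those at $v$ by a variable $t$. The entries remain algebraically independent. Let $A_v$ be the matrix with $v$ deleted, and let $b$ be the deleted column before scaling. Then
$$\det(z-A)=\det(z-A_v)\,\big(z-t^2f(z)\big),\qquad f(z)=b^{\top}(z-A_v)^{-1}b .$$
Each root is independent of $t$ or solves $f(z)/z=t^{-2}$.

The function $f$ has real poles with positive residues, so its finite zeros are simple. At infinity, $f(z)/z\sim\|b\|^2z^{-2}$. Near $t=\infty$, two roots are therefore Laurent series $\pm\|b\|t+O(1)$, and all the others are power series in $t^{-2}$. The substitution $t\mapsto-t$ fixes $\mathbb K$ and exchanges just the two unbounded roots.

*The nonbipartite case.* Put two roots in the same block if their transposition lies in $\mathfrak G$. By transitivity, the blocks have a common size $s$. We must show that $s=r$.

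Let $\beta_B$ be the sum of the roots in block $B$. The polynomial $\prod_B(z-\beta_B)$ has coefficients in $\mathbb Q[a]$. They stay bounded under the above scaling at any node, since the two unbounded roots share a block. Hence they are constant. Setting $a=0$ shows that every $\beta_B$ is zero.

These relations survive any specialization of $a$, because the roots are integral over $\mathbb Q[a]$. Note also that when $\mathfrak G$ is symmetric, every rational linear relation among the roots has equal coefficients. To see this, apply a transposition and subtract.

Suppose first that $\Gamma$ is an odd cycle. Then $r=N$, so $s$ is odd. Set all variables outside a maximum matching to zero. The roots become $0$ and $\pm a_e$, with $e$ in the matching. A block not containing the root that becomes $0$ would have even size. So there is only one block.

For any other $\Gamma$, we use induction on $|E|$. Some edge can be deleted to leave a connected nonbipartite graph, possibly with one additional isolated node. Setting its variable to zero leaves $r'\ge r-2$ nonzero roots. Also $r'\ge3$, since their sum is zero and an odd cycle prevents a symmetric spectrum. By induction, no nonempty proper subset of them sums to zero, so they come from one block. Thus $s\ge\max(3,r-2)$. Since $s$ divides $r$, we have $s=r$.

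*The bipartite case.* The transposition found above exchanges a root with its negative. By transitivity, $\mathfrak G$ contains every such sign change.

Write $q(z)=\tilde q(z^2)$. The degree of $\tilde q$ is the size of a maximum matching $M$. Choose a base point with distinct positive values on $M$ and zeros elsewhere. There the roots of $\tilde q$ are the distinct numbers $a_e^2$, labeled by $e\in M$.

Link two edges of $M$ if they are joined by an edge, or by a two-edge path through an unmatched node. The links form a connected graph on $M$, since no two unmatched nodes are adjacent.

A link gives a path with three or four edges. Let only the variables on this path vary, and call their squares $\alpha,\beta,\gamma,\delta$ in order, with $\delta=0$ for three edges. The two affected roots solve a quadratic with discriminant
$$(\alpha+\beta-\gamma-\delta)^2+4\beta\gamma .$$
This is not a square in $\mathbb C[a]$, since it has four distinct roots in the first edge variable. Some complex loop therefore exchanges the two roots and fixes the others. These monodromies belong to the Galois group, and they generate all permutations of $M$. ∎

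### 2. Proof of Proposition 1

Put $\rho=\sum_ew_e$ and $A=\rho D^{-1/2}WD^{-1/2}$. The Perron root of $A$ is $\rho$. If $v$ is its Perron vector, then
$$P_{ij}=a_{ij}v_j/(\rho v_i). \tag{A1}$$
The weights are determined algebraically by $P$ and $\rho$. Hence the $a_e$ are algebraically independent, and Lemma 1 applies. The eigenpairs of $A$ are $(\rho\mu,D^{1/2}\phi_\mu)$, so the nonzero eigenvalues of $P$ are simple.

Each element of $\mathfrak G$ extends to a field automorphism taking $A$ to some $JAJ$. It permutes the eigenlines up to multiplication by $J$. By transitivity, they all have full support, as the Perron vector does.

By (A1), automorphisms fixing $\rho$ fix $P$. They act transitively on $\Lambda$ in the nonbipartite case, and on $\Lambda\setminus\{-1\}$ in the bipartite case. We call their action *conjugation*.

(a) In the nonbipartite case, a rational relation among the nonzero eigenvalues has equal coefficients. A relation within $\Lambda$ omits the eigenvalue $1$, so it is trivial. In the bipartite case, apply a single sign change to the corresponding relation among the roots of $q$, and subtract.

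(b) Let $e=(i,j)$ and suppose that $c_\mu(x_e)=0$. In the nonbipartite case, conjugation gives $x_eP=0$. Thus $i$ and $j$ have the same neighbors, with proportional weights. For generic weights this forces them to be twin leaves.

In the bipartite case, $\mu\ne-1$ because $\sigma_i\ne\sigma_j$. Conjugation gives $c_{-\mu}(x_e)=0$ as well. Then $\phi_\mu(i)=\phi_\mu(j)=-\phi_\mu(j)$, contradicting full support.

(c) In the bipartite case, $\psi_{-1}$ is proportional to $\sum_{e\in E}w_ex_e$, with all edges oriented from one side to the other. A rational form vanishing there vanishes for all real $w$, hence on $\mathcal X$.

In the nonbipartite case, represent the form by a rational symmetric $N\times N$ matrix $S$. By conjugation, it vanishes at every $\psi_\mu$ with $\mu\in\Lambda$. Taking its trace against the spectral expansion
$$W=\frac{dd^{\top}}{\mathbf 1^{\top}d}+\sum_{\mu\in\Lambda}\mu\,\frac{\psi_\mu^{\top}\psi_\mu}{\psi_\mu\phi_\mu}$$
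gives $d^{\top}Sd=(\mathbf 1^{\top}d)\operatorname{tr}(SW)$. This polynomial identity holds at a generic point, so it holds for all real $w$.

The map $w\mapsto d$ is onto $\mathbb R^N$. Indeed, a vector orthogonal to its image changes sign across every edge, so it vanishes on an odd cycle and then everywhere. We may therefore take any $d$ with sum zero, and the form vanishes on $\mathcal X$.

(d) Suppose that one of these products vanishes. By conjugation, all those with $\mu\ne-1$ do. Then $P\psi_{-1}^{\top}\in\operatorname{span}(\mathbf 1,\sigma)$, so $Pd$ is constant on each side. By genericity, this holds for all positive weights.

Since $\Lambda\ne\{-1\}$, there are disjoint edges $ij$ and $i'j'$ with $i,i'$ on the same side. As $w_{ij}\to\infty$, we have $(Pd)_i/w_{ij}\to1$ and $(Pd)_{i'}/w_{ij}\to P_{i'j}<1$. This is a contradiction.

(e) We have $\mathcal X_0=\{(Dy)^{\top}:Wy=0\}$. If $i,j\in Z$ are adjacent, some $y\in\ker W$ has $y_iy_j\ne0$. A change of $w_{ij}$ then has nonzero compression to $\ker W$. By the Schur complement, a small such change raises the rank. But generic weights already give the maximal rank.

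(f) Restrict the eigenvectors to the support of $h$. By Lemma 1, the rank of a subfamily of these restrictions depends only on its size. In the bipartite case we use positive eigenvalues only, since $\phi_\mu$ and $\phi_{-\mu}$ are proportional on one side.

Some subfamily of size at most $k$ spans all the restrictions, so every subfamily of size $k$ does. Hence $h$ annihilates the column space of $P$. ∎

## Appendix B: Rigidity of the distance curves

Let $\mathcal M$ be the closure of the set of transition matrices of all networks on $N$ nodes. It is compact. Each $P'\in\mathcal M$ is stochastic, has real spectrum, and satisfies detailed balance for some probability vector. It need not be diagonalizable.

If $P'\in\mathcal M$ has a nonzero diagonal entry, it is a limit of networks with that node isolated. In that case $1$ is an eigenvalue of $P'$ on $\mathcal X$.

Primes will denote objects belonging to $P'$. Throughout this appendix, $w$ is generic.

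**Proposition 2.** Let $T$ be an admissible tree, and let $e\mapsto e'$ be a bijection onto any spanning tree $T'$. If $P'\in\mathcal M$ satisfies $F'_{e'}\equiv F_e$ for all $e\in T$, then $P'$ is a relabeling of $P$.

**Proposition 3.** Let $\dot W$ be symmetric, zero on the diagonal, and nonnegative outside $E$. Let dots denote derivatives along $W+s\dot W$ at $s=0$. If $\dot F_e\equiv0$ on an admissible tree, then $\dot P=0$.

Both proofs end with the following lemma, which handles the kernel of $P$.

**Lemma 2.** Let $R$ have zero diagonal, zero row sums, and nonnegative entries outside $E$. Suppose that
$$\psi_\mu R=0,\qquad c_\mu(xR)=0\qquad(\mu\in\Lambda,\ x\in\mathcal X). \tag{B1}$$
Then $R=0$.

*Proof.* The second condition gives $\mathcal XR\subseteq\mathcal X_0$. Each column outside $Z$ is therefore constant, and it is zero because the diagonal is zero.

A row indexed by $Z$ is now supported in $Z$. It is nonnegative by Proposition 1(e) and has sum zero, so it vanishes. Thus $\mathcal X_0R=0$. With the first condition, this gives $\mathcal XR=0$. All columns are then constant, hence zero. ∎

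### 1. Proof of Proposition 2

*Step 1: the competing spectrum.* Regard $\Sigma\cup\Sigma'$ as a finite subset of the real vector space
$$V=\mathbb R\otimes_{\mathbb Q}\operatorname{span}_{\mathbb Q}(\Sigma\cup\Sigma').$$
Take a linear functional that separates these points, and let $\mu$ maximize it on $\Sigma'$. Decompose $x_{e'}$ into generalized eigenvectors of $P'$, with components $x_{e'}'^{\,\nu}$. The coefficient of $\mathrm e^{2\mu t}$ in $\sum_eF'_{e'}$ is the polynomial
$$\sum_e\big\|x_{e'}'^{\,\mu}\,\mathrm e^{t(P'-\mu)}\big\|^2 .$$
It is nonzero because the $x_{e'}$ span $\mathcal X$. So $2\mu$ is the unique maximizer among the exponents that occur. The same holds for $P$. Hence $\Sigma$ and $\Sigma'$ have the same convex hull in $V$.

In particular, they have the same largest element as real numbers. Thus $1\notin\Sigma'$, so $P'$ has zero diagonal. Both $P$ and $P'$ then have trace $-1$ on $\mathcal X$.

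Suppose that $\Gamma$ is not bipartite. By Proposition 1(a), each $\mu\in\Lambda$ is a vertex of the hull, so it belongs to $\Sigma'$. Remove one copy of each from the spectrum of $P'$. The remaining eigenvalues are nonnegative combinations of the independent set $\Lambda$, and their sum is zero. They are therefore all zero.

Suppose that $\Gamma$ is bipartite, and let $V_0$ be the span of $\Lambda\setminus\{-1\}$ in $V$. By Proposition 1(a), $-1\notin V_0$. So $-1$ is a vertex of the hull and belongs to $\Sigma'$. Modulo $V_0$, every element of $\Sigma'$ is a nonnegative multiple of $-1$. The trace shows that $-1$ is simple for $P'$ and that the rest of $\Sigma'$ lies in $V_0$.

In both cases, each isolated $\mu$ is a simple eigenvalue of $P'$. Moreover, for $\nu,\nu_1,\nu_2\in\Sigma\cup\Sigma'$,
$$\mu+\nu=\nu_1+\nu_2\quad\Longrightarrow\quad\mu\in\{\nu_1,\nu_2\}. \tag{B2}$$

*Step 2: the node labels.* Fix an isolated $\mu$ and omit it from the subscripts. By (B2), the terms of (2) involving $\mu$ can be recognized from their exponents. Their sum is
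$$2c(x_e)\,\mathrm e^{\mu t}\langle\psi,x_e\mathrm e^{tP}\rangle-c(x_e)^2\mathrm e^{2\mu t}, \tag{B3}$$
and the total coefficient of $\mathrm e^{2\mu t}$ is $c(x_e)^2$. The same statements hold for $P'$.

By Proposition 1(b), $c'(x_{e'})=s_ec(x_e)\ne0$ for some signs $s_e$. Define a linear map $Q$ on $\mathcal X$ by $Qx_e=s_ex_{e'}$. Comparing (B3) for the two matrices gives
$$c'(Qx)=c(x),\qquad\langle\psi',(Qx)\mathrm e^{tP'}\rangle=\langle\psi,x\mathrm e^{tP}\rangle\qquad(x\in\mathcal X). \tag{B4}$$

At $t=0$ this says $\psi'=(Q^*)^{-1}\psi$, where $Q^*$ is the adjoint. Both eigenvectors have unit length. The rational quadratic form
$$y\mapsto\|(Q^*)^{-1}y\|^2-\|y\|^2$$
therefore vanishes at $\psi$. By Proposition 1(c), $Q$ is an isometry.

The map $Q$ also preserves the root lattice $A_{N-1}=\mathcal X\cap\mathbb Z^N$, since it takes a basis to a basis. Every isometry of this lattice is plus or minus a coordinate permutation [14, Ch. 4]. Changing the sign of $\psi'$ if necessary makes $Q$ a permutation.

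This permutation takes each unordered pair $e$ to $e'$. Since $N\ge3$, only one permutation does so. It is therefore the same for all isolated $\mu$. Relabel $P'$ to make it the identity. Then $\psi'_\mu=\psi_\mu$ and $c'_\mu=c_\mu$ for all isolated $\mu$.

*Step 3: the weights.* Put $R=P'-P$. If $\Gamma$ is not bipartite, every $\mu\in\Lambda$ is isolated. Then (B1) holds, and Lemma 2 finishes the proof.

If $\Gamma$ is bipartite, put $\psi=\psi_{-1}$. From $\psi P'=-\psi$ we obtain $|\psi|\le|\psi|P'$ entrywise. The two sides have the same sum, so they are equal. Hence $d^{\top}$ is stationary for $P'$. The stationary distribution is unique because $1\notin\Sigma'$. By detailed balance, $DR$ is symmetric.

The vector $(\mathrm e^{tP'}-\mathrm e^{tP})\psi^{\top}$ is annihilated by $\mathcal X$, by (B4), and also by $d^{\top}$. It is therefore zero, which gives
$$RP^n\psi^{\top}=0\qquad(n\ge0). \tag{B5}$$
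By Proposition 1(d), the span of the vectors $P^n\psi^{\top}$ contains $\phi_\mu$ for every $\mu\in\Lambda$. So $R\phi_\mu=0$. Symmetry gives $\psi_\mu R=(DR\phi_\mu)^{\top}=0$. Lemma 2 now yields $R=0$. ∎

### 2. Proof of Proposition 3

Along the path, $P$ is similar to a real symmetric matrix depending analytically on $s$. Its eigenvalues and eigenvectors can therefore be chosen analytically [15, Ch. II, §6]. We differentiate (2) term by term.

Fix an isolated $\mu$. Condition (B2) holds within $\Sigma$ by Proposition 1(a). The derivatives of (B3) and of $c_\mu(x_e)^2\mathrm e^{2\mu t}$ must then both vanish on the tree. By Proposition 1(b),
$$\dot\mu=0,\qquad\dot c_\mu=0,\qquad\frac{d}{ds}\langle\psi_\mu,x\mathrm e^{tP}\rangle=0\quad(x\in\mathcal X). \tag{B6}$$
Setting $t=0$ gives $\dot\psi_\mu=0$.

Differentiating $\psi_\mu P=\mu\psi_\mu$ and $c_\mu(xP)=\mu c_\mu(x)$ gives (B1) for this $\mu$, with $R=\dot P$. Lemma 2 settles the nonbipartite case.

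In the bipartite case, put $\psi=\psi_{-1}$. The identities $\psi R\sigma=0$ and $R\mathbf 1=0$ give
$$\sum_{i,j}d_iR_{ij}(1+\sigma_i\sigma_j)=0 .$$
Every term is nonnegative, so $\dot W$ creates no edge within a side. Thus $\psi$ stays proportional to $(\sigma_id_i)_i$ along the path, and $\dot\psi=0$ makes $\dot d$ proportional to $d$.

Subtracting a multiple of $W$ from $\dot W$ does not change $R$, so we may assume $\dot d=0$. Then $DR=\dot W$ is symmetric. By (B6) and stationarity, the derivative of $\mathrm e^{tP}\psi^{\top}$ vanishes. This gives (B5), and the proof ends as before. ∎

## Appendix C: Proof of Theorem 1

Each distance curve solves a constant-coefficient linear differential equation of order $\binom N2$ with real characteristic roots. This follows from the action of $P$ on the symmetric square of $\mathcal X$.

Consequently, each function $F_e-F'_f$ or $\dot F_e$ solves such an equation of order at most $N(N-1)$. Unless it is identically zero, it has fewer than $N^2$ real zeros, by Rolle's theorem. It is identically zero as soon as its first $N^2$ Taylor coefficients vanish.

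*The exceptional weights.* The last observation expresses Propositions 2 and 3 through finitely many polynomial conditions and real quantifiers. By the Tarski–Seidenberg theorem, the set of weights for which either statement fails is semialgebraic. It contains no generic point, so it has empty interior. It therefore lies in the zero set of a nonzero polynomial $p_\Gamma$. Assume from now on that $p_\Gamma(w)\ne0$.

*Uniqueness.* The diagram determines $N$. Suppose that $P'\in\mathcal M$ has the same diagrams as $P$ on $\mathcal T$. Altogether, fewer than $N^6$ timescales are zeros of a nonzero difference $F_e-F'_f$. Choose an admissible $\tau\in\mathcal T$ outside this set.

The equality of diagrams at $\tau$ matches the edges of two minimum spanning trees by length. By the choice of $\tau$, matched edges have identical curves. Proposition 2 shows that $P'$ is a relabeling of $P$.

*The inequality.* Suppose that (3) fails. Then there are networks, relabeled optimally, with $\epsilon_n=\|P_n-P\|_2>0$ and bottleneck distance $o(\epsilon_n)$ from $\mathcal G$.

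On the compact set $\mathcal M$, the sorted death scales at the timescales in $\mathcal T$ are continuous and bounded away from zero. For large $n$, an optimal matching therefore uses neither the diagonal nor two different timescales. By compactness and uniqueness, $\epsilon_n\to0$.

Pass to a subsequence on which $(P_n-P)/\epsilon_n\to R\ne0$. Near the irreducible matrix $P$, the stationary distribution is a smooth function of the matrix. So are the weights, once their sum is fixed. Hence $R=\dot P$ for some $\dot W$ of the kind allowed in Proposition 3.

Choose an admissible $\tau\in\mathcal T$ that is not a zero of any nonzero $\dot F_e$. On a further subsequence, all $P_n$ have a common minimum spanning tree $T$ at $\tau$. By continuity, $T$ is also minimal for $P$, so it is admissible.

The length of each $e\in T$ under $P_n$ is within $o(\epsilon_n)$ of a death scale of $P$. For large $n$, convergence forces this death scale to be the length of $e$ under $P$. Thus $\dot F_e(\tau)=0$, and so $\dot F_e\equiv0$ on $T$. Proposition 3 gives $R=0$, a contradiction. ∎

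## Appendix D: Proof of Theorem 2

Normalize the weights to have sum one. They then range over an open simplex of dimension $n=|E|-1$.

### 1. Local recovery from $2k$ timescales

Fix a generic weighting, normalized in this way, and any admissible trees $T_1,\dots,T_{2k}$. We show that the map
$$\Psi(w)=\big(F_e(\tau_j)\big)_{j\le2k,\ e\in T_j}$$
has injective differential for some choice of timescales.

Within $\Gamma$, the zero eigenvalue has locally constant multiplicity. Put $C^e_{\mu\nu}=\langle x_e^\mu,x_e^\nu\rangle$. For $t\in\mathbb R$ and $y\in\mathbb R^\Sigma$, define linear functionals of $\dot w$ by
$$J_e(t,y)=\sum_{\mu,\nu}\big(\dot C^e_{\mu\nu}+t(\dot\mu+\dot\nu)C^e_{\mu\nu}\big)y_\mu y_\nu .$$
By (2), the differential of $F_e(\tau)$ is obtained at $t=\tau$ and $y_\mu=\mathrm e^{\mu\tau}$.

Suppose that every $n\times n$ minor of $d\Psi$ vanishes for all timescales. By Proposition 1(a), the function $\tau$ and the functions $\mathrm e^{\mu\tau}$ are algebraically independent, apart from the relations $y_0=1$ and, in the bipartite case, $y_\mu y_{-\mu}=1$. The minors therefore vanish when each tree is assigned an arbitrary $(t,y)$ satisfying these relations.

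The minors are homogeneous in each $y$. By scaling and taking limits, we may also assign $y=\delta_\mu$, the unit vector at any $\mu\in\Lambda$. It suffices to find such assignments whose functionals have trivial common kernel.

Choose $k-1$ elements of $\Lambda$, positive ones if $\Gamma$ is bipartite. If there are fewer, take them all. For each chosen $\mu$, assign $(0,\delta_\mu)$ to one tree and $(1,\delta_\mu)$ to another. By Proposition 1(b), every kernel vector satisfies
$$\dot c_\mu=0,\qquad\dot\mu=0 . \tag{D1}$$

**Claim.** If (D1) holds for the chosen eigenvalues and $\dot d=0$, then $\dot w=0$.

To prove this, put $R=\dot P=D^{-1}\dot W$. By (D1), $R\phi_\mu$ is a constant vector for each chosen $\mu$. It is zero because $d^{\top}R=0$. Also $R\mathbf 1=0$. By Proposition 1(f), every row of $R$ with at most $k$ nonzero entries lies in $\mathcal X_0$. If all eligible eigenvalues were chosen, this conclusion is immediate.

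Suppose that $R\ne0$. Its support is a subgraph of $\Gamma$, so some row $i$ has a nonempty support $B$ of size at most $k$. Then $B\subseteq Z$, and the rows of $W$ indexed by $B$ are linearly dependent.

Since $B$ contains no edge, the nonzero entries of these rows are distinct generic weights. No matching of $\Gamma$ can then cover $B$, as it would give a nonzero minor. By Hall's theorem, some $B'\subseteq B$ has fewer than $|B'|$ neighbors.

Take $j\in B'$. Row $j$ of $R$ has fewer than $k$ nonzero entries, so it is supported in $Z$. Its entry in column $i$ is nonzero. Thus the adjacent nodes $i$ and $j$ both lie in $Z$, contradicting Proposition 1(e). This proves the claim.

At least two trees remain unassigned. For an isolated $\mu$, the assignment $(0,\mathbf 1+\delta_\mu)$ is allowed. It gives the derivative of
$$\|x_e+x_e^\mu\|^2=2+2c_\mu(x_e)\langle\psi_\mu,x_e\rangle+c_\mu(x_e)^2 .$$
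Together with $\dot c_\mu=0$, it forces $\dot\psi_\mu=0$.

If $\Gamma$ is bipartite, assign $(0,\delta_{-1})$ and $(0,\mathbf 1+\delta_{-1})$. Then $\dot\psi_{-1}=0$, and the normalization gives $\dot d=0$. By the claim, the kernel is trivial.

If $\Gamma$ is not bipartite, then $k\ge2$. Assign $(0,\mathbf 1+\delta_\mu)$ for one chosen $\mu$. On the kernel we have
$$-D^{-1}\dot D\,\phi_\mu=\dot\phi_\mu=\alpha\phi_\mu+\beta\mathbf 1 .$$
The first equality follows from $\dot\psi_\mu=0$, and the second from $\dot c_\mu=0$. Here $\alpha$ and $\beta$ are linear in $\dot w$.

If $\beta=0$, the full support of $\phi_\mu$ and the normalization give $\dot d=0$, hence $\dot w=0$. So the kernel has dimension at most one. By Proposition 3, a suitable actual timescale assigned to the last tree reduces it to zero.

Thus some $n\times n$ minor of $d\Psi$ is a nonzero analytic function of the weights and timescales.

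### 2. Global recovery from one more timescale

There are finitely many choices of trees and of orders on their edges. For almost every $(\tau_1,\dots,\tau_{2k})$, all the maps $\Psi$ built from admissible trees are therefore immersions at almost every $w$. Fix such timescales.

A competing graph on $N$ nodes with at most $|E|$ edges, together with ordered trees, gives an analytic map $\Psi'$ on a simplex of dimension at most $n$. There are finitely many such maps. If the timescales are admissible, equality of diagrams gives $\Psi(w)=\Psi'(w')$ for one of these choices.

By the area formula, the points where $d\Psi'$ has rank less than $n$ have an image of zero $n$-dimensional Hausdorff measure. An immersion is locally bi-Lipschitz, so $\Psi(w)$ avoids these images for almost every $w$.

For such $w$, every solution $w'$ is a point where $\Psi'$ is an immersion, and so it is isolated. Only countably many competitors remain.

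By Theorem 1, each inequivalent competitor agrees with $\mathcal G$ at fewer than $N^6$ admissible timescales. All but countably many admissible choices of $\tau_{2k+1}$ therefore exclude every one of them. The set of failing parameters is a projection of a Borel set, so it is Lebesgue measurable. Fubini's theorem proves (i).

### 3. The lower bound

Fix $\mathcal T$. Outside a closed null set of weights, the order of the numbers $F_e(\tau)$ is locally constant for each $\tau\in\mathcal T$. The sorted death scales are then locally analytic in $w$. After removing a further null set, this map has locally constant rank.

The rank is at most $|\mathcal T|(N-1)<n$, so the fiber through $w$ contains a curve. Only finitely many points of the simplex are equivalent to any given one. This proves (ii). ∎
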